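# The Zames–Falb Multiplier Search Is Undecidable for Discrete-Time Systems with Several Nonlinearities

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for IQC problems search a finite dimensional family of multipliers chosen in advance. We show that the search over a full multiplier class can be undecidable. No algorithm determines whether a Zames–Falb multiplier exists for a given discrete-time plant in feedback with several slope-restricted nonlinearities. This holds for strictly causal FIR plants of order at most nine, with rational coefficients and a fixed, large number of channels. The multipliers may be diagonal or full, and the nonlinearities may or may not be assumed odd. Consequently, the order of the FIR multiplier needed has no computable bound. It is also undecidable whether a linear first-order method with several gradient evaluations per iteration converges from every initial state, for all strongly convex functions of condition number two on a Hilbert space.

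**Keywords:** integral quadratic constraint, Zames–Falb multiplier, undecidability, first-order method.

**AMS classification:** 93D09, 93D10, 03D35

## 1 Introduction

Robustness analysis by Integral Quadratic Constraints (IQC) [16] proceeds in two steps. One selects a finite dimensional family of multipliers, and one then solves a frequency dependent linear matrix inequality in the parameters of the family. Kao [11] constructed barrier functions for the second step which avoid the auxiliary Lyapunov variable, and raised the question of their polynomial time complexity. The approach was developed further in [12, 8].

The first step limits what any such solver can establish. If the inequality is infeasible, either the chosen family was too small or no suitable multiplier exists. The best known instance of this difficulty is the Zames–Falb class for slope-restricted nonlinearities [23, 22, 7], which is also used to analyze optimization algorithms [15]. A search over finite impulse response (FIR) multipliers of increasing order succeeds eventually if a multiplier exists [5]. Duality can prove in particular cases that none exists [10, 24]. The question is whether these two procedures can be completed to one which always gives an answer.

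The classical negative results in robust control concern exact stability problems. Computing the structured singular value is NP-hard [4, 21]. Boundedness of matrix products [3] and stability of saturated linear systems [2] are undecidable. Convex multiplier tests are the usual response to such results, and they are a different problem: the Zames–Falb test can fail for a stable system [13]. To our knowledge, its decidability has remained open.

In this paper, we prove that the discrete-time Zames–Falb test is undecidable. For every recursively enumerable set $S$ of positive integers we construct two multivariable FIR plants $G^{(0)},G^{(1)}$ such that $G^{(0)}+G^{(1)}/j$ passes the test exactly when $j\in S$. When it passes, a diagonal FIR multiplier suffices. When it fails, even the full multipliers for a repeated odd nonlinearity are of no help, because the loop has a persistent oscillation with values in a Hilbert space. This oscillation also yields the result on first-order methods. The results concern exact decisions and many channels. They do not cover a single nonlinearity, continuous time, or approximation of the stability margin.

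Three ingredients of the proof are known. Piecewise linear recurrences simulate machines [19, 2]. Monotone complementarity conditions can be written as convex constraints [6]. Dual solutions of the Zames–Falb test give vector valued trajectories by convex interpolation [20], an idea which underlies the exactness theorem of Kharitenko and Scherer [14]. The new step is a plant for which the convex dual problem forces an entire, possibly infinite, computation to be carried out exactly.

Section 2 states the problem, and Section 3 reviews its dual. Section 4 contains the main theorem and the construction. The consequences for algorithms are drawn in Section 5, and Section 6 is a summary. Two technical proofs are deferred to the Appendix.

## 2 Notations and the Problem Under Consideration

The transpose and conjugate transpose of a matrix $X$ are written $X'$ and $X^*$, and $\operatorname{He}X=(X+X^*)/2$. Inequalities between hermitian matrices refer to definiteness. Inequalities between vectors are entrywise, as is the positive part $(\cdot)_+$. The vector of ones is $\mathbf 1$, and $\mathbf T$ is the unit circle.

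The variable $\zeta$ denotes the unit delay. A *filter* is a series $X(\zeta)=\sum_{k\in\mathbf Z}X_k\zeta^k$ with real, absolutely summable matrix coefficients. It acts on sequences by $(Xw)_t=\sum_kX_kw_{t-k}$. It is *FIR of order at most $m$* if $X_k=0$ for $|k|>m$, and *strictly causal* if $X_k=0$ for $k\le0$.

### The Multiplier Search

Let $G$ be a strictly causal $r\times r$ FIR filter, and consider the loop

$$v=-Gw,\qquad w_{i,t}=\phi_i(v_{i,t}),\quad i=1,\dots,r,\tag{1}$$

where $\phi_i(0)=0$ and the slopes of $\phi_i$ lie in $[0,1]$. The Zames–Falb test asks for a filter $M$, from a prescribed class, such that

$$\operatorname{He}\big(M(\zeta)(I+G(\zeta))\big)>0,\qquad\forall\,\zeta\in\mathbf T.\tag{2}$$

We use two extreme classes.

- $\mathcal M_{\min}$ consists of the diagonal FIR filters with entries of the form $h_0+\sum_{k\ne0}h_k(1-\zeta^k)$, where all $h_k\ge0$.
- $\mathcal M_{\max}$ consists of all filters satisfying, for every $i$,
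$$(M_0)_{ii}\ge\sum_{(l,k)\ne(i,0)}|(M_k)_{il}|,\qquad (M_0)_{ii}\ge\sum_{(l,k)\ne(i,0)}|(M_k)_{li}|.$$

The class $\mathcal M_{\max}$ is used when all $\phi_i$ equal the same odd function. The standard Zames–Falb classes for repeated or distinct, odd or general nonlinearities all lie between the two. A search in $\mathcal M_{\min}$ with bounded order becomes a standard IQC problem in the sense of [11] after the substitution $\zeta=(1-s)/(1+s)$.

We also consider (1) with signals in a real Hilbert space and $\phi_i=\nabla F$. Here $F$ is a *potential*, by which we mean a convex function with a 1-Lipschitz gradient and $\nabla F(0)=0$.

## 3 The Multiplier Test and Its Dual

The facts in this section are essentially known [10, 14, 16, 18]. We state them in the form needed later.

A *process* $w$ is a family of vectors $w_{i,t}$, $t\in\mathbf Z$, with finitely many components $i$, in a real Hilbert space, such that $\langle w_{i,t+k},w_{l,t}\rangle$ does not depend on $t$. By the Herglotz theorem, these numbers equal $\int\zeta^{-k}dW_{il}$ for a positive semidefinite matrix measure $W$ on $\mathbf T$. Every such measure with real Fourier coefficients comes from a process.

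If $g,h$ are filtered versions of one process and have the same number of components, their *correlation* is

$$[g,h](k):=\langle g_{t+k},h_t\rangle=\sum_i\langle g_{i,t+k},h_{i,t}\rangle .$$

For a square filter $X$ we have

$$[Xw,w](k)=\int\zeta^{-k}\operatorname{tr}(X\,dW).\tag{3}$$

The process is *centered* if $W(\{1\})=0$. In that case the Cesàro means of every correlation tend to zero in both directions. A real sequence $\rho$ is *admissible* if

$$\rho(0)\ge0\quad\text{and}\quad\rho(k)\le\rho(0),\quad\forall\,k\in\mathbf Z.$$

Sums of admissible sequences are admissible.

**Lemma 1.** *Suppose that $I+G(1)$ is symmetric and positive definite, and that no $M\in\mathcal M_{\min}$ satisfies (2). Then there is a nonzero centered process $w$ such that, with $z=-(I+G)w$, every $[z_i,w_i]$ is admissible.*

*Proof.* The functions $\operatorname{He}(M(I+G))$, $M\in\mathcal M_{\min}$, form a convex cone. It misses the open cone of continuous, everywhere positive definite functions on $\mathbf T$. The Hahn–Banach and Riesz theorems give a nonzero measure $W\ge0$ with

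$$\int\operatorname{tr}\big(\operatorname{He}(M(I+G))\,dW\big)\le0,\qquad\forall\,M\in\mathcal M_{\min}.$$

All filters are real, so we may average $W$ with its conjugate reflection and assume that it comes from a process. Take $M$ with one nonzero entry, equal to $1$ or to $1-\zeta^{-k}$. By (3), each $[z_i,w_i]$ is admissible.

If $W$ were concentrated at $1$, then (3) would give $[z,w](0)<0$. Deleting the atom at $1$ therefore leaves a nonzero measure. The deletion changes each correlation by a constant, so the inequalities $\rho(k)\le\rho(0)$ persist. Their Cesàro means give $\rho(0)\ge0$. $\square$

**Proposition 1.** *Suppose that some $M\in\mathcal M_{\min}$ satisfies (2). Then there is a constant $c$ with the following property. For every potential $F$ on any real Hilbert space and every $d\in\ell_2$ supported on $t\ge0$, the solution of $v=-Gw+d$, $w_i=\nabla F(v_i)$ with zero past satisfies $\|v\|_{\ell_2}\le c\|d\|_{\ell_2}$.*

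*Proof.* See the Appendix. $\square$

## 4 Plants Which Simulate Counter Machines

**Theorem 1.** *Let $S$ be a recursively enumerable set of positive integers. There exist $r$ and strictly causal $r\times r$ FIR filters $G^{(0)},G^{(1)}$, of order at most nine and with rational coefficients, such that the following holds for $G=G^{(0)}+G^{(1)}/j$ and every integer $j\ge1$.*

*(a) If $j\in S$, then some $M\in\mathcal M_{\min}$ satisfies (2).*

*(b) If $j\notin S$, then no $M\in\mathcal M_{\max}$ satisfies (2). Moreover, there is an even potential $F$ on a separable Hilbert space for which (1), with all $\phi_i=\nabla F$, has a solution on $\mathbf Z$ with $\|w_t\|$ constant and nonzero.*

We fix $S$ throughout the section. Membership in $S$ is expressed first by a recurrence, then by inequalities between correlations, and finally by a plant.

### 4.1 The Recurrence

**Lemma 2.** *There are a rational $n\times n$ matrix $A$ and a rational vector $c_0\ge0$, affine in $1/j$, such that $n+2$ is a power of two,*

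$$\sum_{i,l}|A_{il}|\le\tfrac12,\qquad\|c_0\|_1\le\tfrac1{100},$$

*and $j\notin S$ if and only if the first coordinate of the sequence $c_{k+1}=(Ac_k)_+$ is always zero.*

*Proof.* By [17], there is a machine with finitely many counters which halts exactly for $j\in S$, when started with $j$ in the first counter and zero in the others. It has one halting instruction. Every other instruction either increments a counter and jumps, or tests a counter. A test jumps to one instruction if the counter is zero. Otherwise it decrements the counter and jumps to another.

Represent a configuration by $(\sigma,\nu)$, where $\sigma$ is the indicator vector of the current instruction and $\nu$ lists the counters. Put the halting instruction first. For a test $i$ of counter $l$, let $\tau_i=(\sigma_i-\nu_l)_+$. Then $\tau_i$ indicates that its zero branch is being executed, and $\sigma_i-\tau_i$ indicates its other branch. The next configuration is therefore a linear function of $(\sigma,\nu,\tau)$.

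One step of the machine thus consists of two maps $(A_1\,\cdot\,)_+$ and $(A_2\,\cdot\,)_+$ with integer matrices. The matrix $A=\begin{bmatrix}0&A_2\\A_1&0\end{bmatrix}$ performs them alternately, starting from the initial configuration padded with zeros. Multiplying $A$ or the initial vector by a positive number does not change which coordinates vanish. We scale $A$ as required, divide the initial vector by $200j$, and append zero coordinates to adjust $n$. $\square$

### 4.2 The Correlation Inequalities

Let $x=(u,p,\xi)$, where $u$ and $p$ have one component each and $\xi$ has $n$. Define

$$e=\xi-\zeta^2(A\xi+c_0u),\qquad q=\big(1-\tfrac12\zeta\big)p-\tfrac1{100}\zeta^2u-\mathbf 1'\xi .\tag{4}$$

Consider the following list of pairs of signals:

$$\begin{aligned}
&(q,\,-q);\\
&(u,\ 10q-g),&&g\in\{\zeta^2u,\ p,\ \xi_1,\dots,\xi_n,\ e_1,\dots,e_n,\ -\xi_1\};\\
&(\xi_i,\ 10q-e_i),&&i=1,\dots,n.
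\end{aligned}\tag{5}$$

Write the $i$th pair as $(a_ix,b_ix)$, and let $a,b$ be the matrices with rows $a_i,b_i$. They are polynomials in $\zeta$ of degree at most two. The matrix $a$ is independent of $j$, and $b$ is affine in $1/j$. The terms $10q$ are needed only to cover odd nonlinearities.

**Lemma 3.** *(a) Suppose that $x$ is a nonzero centered process, and that each $[b_ix,a_ix]$ is admissible and takes equal values at $0$ and $1$. Then $j\notin S$.*

*(b) Let $j\notin S$, and let $(u_t)$ be an orthonormal sequence. There is a process $x=f(\zeta)u$ with $q=0$ and $1\le|f|^2\le1.004$ on $\mathbf T$, such that for all $i,l,k$,*

$$-1\le[b_ix,a_lx](k)\le0,\qquad[b_ix,a_ix](0)=[b_ix,a_ix](1)=0.$$

*Proof.* (a) The first pair gives $-\|q_t\|^2\ge0$, so $q=0$. For $g$ in the second line of (5), put $\bar g=[g,u]$. Then

$$\bar g(k)\ge\bar g(0)=\bar g(1),\qquad\forall\,k.\tag{6}$$

Let $\tilde g=\bar g-\bar g(0)\ge0$. Correlate the equation $q=0$ with $u$, and subtract the resulting identity at lag $1$ from that at lag $k$. This gives

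$$\tilde p(k)=\tfrac12\tilde p(k-1)+\tfrac1{100}\widetilde{\zeta^2u}(k)+\sum_i\tilde\xi_i(k).$$

All terms are nonnegative and $\tilde p(1)=0$. By descending induction, all of them vanish for $k\le1$. Hence $\overline{\zeta^2u}$ and $\bar\xi$ are constant for $k\le1$. The constants are zero because $x$ is centered.

In particular, $[u,u](k)=0$ for $k<0$, so the vectors $u_t$ are mutually orthogonal. Also $\bar e(0)=0$ by (4). Now (6) yields

$$\bar\xi\ge0,\qquad\bar e\ge0,\qquad\bar\xi_1=0.\tag{7}$$

The last line of (5) gives $\langle e_t,\xi_t\rangle\le0$. If $u=0$, then $\langle e_t,\xi_t\rangle\ge\frac12\|\xi_t\|^2$, so $\xi=0$, and $q=0$ forces $p=0$. This contradicts $x\ne0$. We may therefore normalize so that $(u_t)$ is orthonormal.

Write $\xi_t=\sum_k\bar\xi(k)u_{t-k}+\xi_t^\perp$, where the components of $\xi^\perp_t$ are orthogonal to the whole sequence $u$. The norm of $\xi_t^\perp$ is independent of $t$, and

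$$0\ge\langle e_t,\xi_t\rangle=\sum_k\bar e(k)'\bar\xi(k)+\langle\xi^\perp_t-A\xi^\perp_{t-2},\xi^\perp_t\rangle\ge\sum_k\bar e(k)'\bar\xi(k).$$

By (7), each product $\bar e_i(k)\bar\xi_i(k)$ vanishes. Since $\bar e(k)=\bar\xi(k)-A\bar\xi(k-2)-c_0\delta_{k,2}$, this means

$$\bar\xi(k)=\big(A\bar\xi(k-2)+c_0\delta_{k,2}\big)_+ .$$

Thus $\bar\xi(2k+2)=c_k$ for $k\ge0$. Since $\bar\xi_1=0$, Lemma 2 gives $j\notin S$.

(b) Take $\xi=\sum_{k\ge0}c_k\zeta^{2k+2}u$, and determine $p$ from $q=0$. Then $\xi_1=0$ and

$$e=\sum_{k\ge1}(-Ac_{k-1})_+\,\zeta^{2k+2}u .$$

The filters producing $\xi$, $p$ and $e$ from $u$ have nonnegative coefficients, with total sums at most $0.02$, $0.06$ and $0.01$, respectively. This gives the bound on $|f|^2$.

Each $a_lx$ is a nonnegative combination of the $u_t$, each $b_ix$ is a nonpositive combination, and all have norm at most one. Their correlations therefore lie in $[-1,0]$. In the second line of (5), the values at $0$ and $1$ vanish because the filter producing $g$ is divisible by $\zeta^2$. In the third line, the value at $0$ vanishes by complementarity, and the value at $1$ vanishes because only even powers of $\zeta$ occur. $\square$

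### 4.3 The Plant

We now realize the pairs (5) as channels of a causal square system $P$. Its input is $w=(x,y,s)$, where $y$ has as many components as $x$, and $s$ has one component for each pair. We call the $N=2(n+2)$ coordinates $(x,y)$ the *core*, and the coordinates of $s$ the *ports*.

For a parameter $\epsilon\ge0$, put

$$\ell=\frac{4-3\zeta}5,\qquad\Xi=a+b,\qquad Q=-\Xi(1)+\zeta\,\frac{\Xi-\Xi(1)}{1-\zeta},\qquad C=Q-\zeta a,$$

$$E_1=\begin{bmatrix}-\zeta^5I&\ell I&0\end{bmatrix},\qquad E_2=\begin{bmatrix}-\epsilon\zeta a&0&I\end{bmatrix}.$$

The polynomial $C$ has degree at most three. On $\mathbf T$, define the hermitian Laurent polynomial

$$D=\tfrac{31}{32}E_1^*E_1+\tfrac12E_2^*E_2+\epsilon\operatorname{He}\big(\zeta^{-5}E_2^*CE_1\big).$$

Let $D_0$ be its constant coefficient and $D_>$ the sum of its terms with positive powers of $\zeta$. Set

$$P=(1-\zeta)(D_0+2D_>)+(1+\zeta)(I-D_0).\tag{8}$$

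The order of $D$ is at most eight, so $P$ is a polynomial of degree at most nine. It satisfies $P(0)=I$ and is affine in $1/j$.

**Lemma 4.** *The following statements hold for all sufficiently small $\epsilon>0$, uniformly in $j$. Write $z=-Pw$.*

1. *$P(1)$ is symmetric and positive definite.*
2. *The port part of $z$ is $-s+\epsilon\zeta\Xi x$.*
3. *Every centered process satisfies $[z,w](0)\le[z,w](1)$, with equality if and only if*
$$y=\zeta^5\ell^{-1}x,\qquad s=\epsilon\zeta ax.\tag{9}$$
*In this case the port part of $z$ is $\epsilon\zeta bx$.*

*Proof.* The coefficients of $a,b,C$ are bounded uniformly in $j$. At $\epsilon=0$ we have $D_0=\operatorname{diag}(\frac{31}{32}I,\frac{31}{32}I,\frac12I)$. Since $P(1)=2(I-D_0)$, the first statement follows.

The port rows of $D$ are

$$\begin{bmatrix}-\frac\epsilon2Q&\ \frac\epsilon2\zeta^{-5}\ell C&\ \frac12I\end{bmatrix}.$$

The middle block contains only negative powers of $\zeta$. Furthermore, $\zeta Q(0)-(1-\zeta)(Q-Q(0))=-\zeta\Xi$. By (8), the port rows of $P$ are $\begin{bmatrix}-\epsilon\zeta\Xi&0&I\end{bmatrix}$. This proves the second statement.

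On $\mathbf T$, the number $(1-\zeta^{-1})(1+\zeta)$ is imaginary. Therefore

$$\operatorname{He}\big((1-\zeta^{-1})P\big)=|1-\zeta|^2D,\tag{10}$$

and (3) gives

$$[z,w](1)-[z,w](0)=\int|1-\zeta|^2\operatorname{tr}(D\,dW).$$

For small $\epsilon$, the matrix $D$ lies between $\frac14$ and $2$ times $E_1^*E_1+E_2^*E_2$. As $W(\{1\})=0$, the integral is nonnegative and vanishes exactly when $E_1w=E_2w=0$. This is (9). $\square$

We also need the correlation in the core. At $\epsilon=0$, the core is decoupled from the ports, and its block of $P$ is

$$P_{\rm core}=\begin{bmatrix}1-\frac{15}{16}\zeta&0\\[2pt]-\frac{31}{16}(1-\zeta)\zeta^5\ell^*&\ 1-\frac{15}{16}\zeta-\frac{93}{100}\zeta(1-\zeta)\end{bmatrix}\otimes I.$$

On $\mathbf T$ we have $|\ell|^2=1-\frac{12}{25}(\zeta+\zeta^{-1})$. For complex vectors with $y=\zeta^5\ell^{-1}x$, substitution gives

$$-\begin{bmatrix}x\\y\end{bmatrix}^*P_{\rm core}\begin{bmatrix}x\\y\end{bmatrix}=\psi\,|x|^2,\qquad\psi=(1+\zeta)\Big(\frac{15}{16}-\frac7{100\,|\ell|^2}\Big).\tag{11}$$

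Since $|\ell|\ge\frac15$, we have $|\psi|\le2$. Since $|\ell|^{-2}=\frac{25}7\sum_k(3/4)^{|k|}\zeta^k$, the coefficients of $\psi$ satisfy

$$\psi_0=\psi_1=\tfrac12,\qquad|\psi_k|\le\tfrac{21}{64}\quad(k\ne0,1).\tag{12}$$

Formula (11) controls only the sum of the core correlations. The next lemma distributes this sum equally among the channels.

**Lemma 5.** *Let $N$ be a power of two and $\delta>0$. There exist $K$ and a rational orthogonal matrix $U$ of size $NK$, with its columns grouped into $K$ blocks of $N$, having the following properties.*

1. *Each row has exactly one nonzero entry in each block, and its modulus is at most $\delta$.*
2. *For every real $N\times N$ matrix $X$, the diagonal entries of $U(I_K\otimes X)U'$ equal $\operatorname{tr}(X)/N$. Its other entries have modulus at most $\delta\max_{i,l}|X_{il}|$.*

*Proof.* See the Appendix. $\square$

### 4.4 Proof of Theorem 1

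For a process $w$ and $z=-Pw$, let $\rho_{\rm core}$ be the sum of $[z_i,w_i]$ over the core.

**Step 1: a process for $j\notin S$.** Take $x$ from Lemma 3(b), and complete it by (9) to a centered process $\hat w$. Let $h$ be a unit vector orthogonal to every $u_t$. Put

$$w_t=\hat w_t+(x^\circ,0,s^\circ)\,h,\qquad x^\circ=(0,\tfrac12,0),\qquad s^\circ=\tfrac\epsilon2\,\Xi(1)x^\circ,$$

where the entry $\frac12$ is in the coordinate $p$. The correlations of the two orthogonal parts of $w$ add.

By Lemma 4, the constant part of $z$ at the ports is also $s^\circ h$. At the port of the first pair in (5), both $w_i$ and $z_i$ vanish. At the constant signal $x^\circ$ we have $10q=\frac52$, $p=\frac12$ and $u=\xi=e=0$. Hence $s_i^\circ\ge\epsilon$ at every other port. For two such ports, Lemma 3(b) gives

$$0\le s_i^\circ s_l^\circ-\epsilon^2\le[z_i,w_l](k)\le s_i^\circ s_l^\circ,\qquad[z_i,w_i](0)=(s_i^\circ)^2 .$$

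Thus all ports $i,l$ satisfy

$$\big|[z_i,w_l](k)\big|\le\gamma_i+\gamma_l\quad\forall\,k,\qquad\text{where }\gamma_i:=\tfrac12[z_i,w_i](0)\ge0.\tag{13}$$

Now consider the core. For $\hat w$, the total correlation takes equal values at $0$ and $1$ by Lemma 4, and so does each port correlation by Lemma 3(b). The constant part adds the same number at every lag. Therefore $\rho_{\rm core}(0)=\rho_{\rm core}(1)$.

At $\epsilon=0$, formula (11) shows that $\rho_{\rm core}(k)$ is the $k$th coefficient of $\psi|f|^2$, plus the contribution $-\frac1{64}$ of the constant part. It differs from $\psi_k$ by at most $0.008+\frac1{64}<\frac1{32}$. The coefficients of $P$ change by $O(\epsilon)$, and $\|w_t\|$ is bounded uniformly in $j$. So $\rho_{\rm core}(k)$ changes by $O(\epsilon)$, uniformly in $j$ and $k$.

Fix a rational $\epsilon>0$, independent of $j$, for which Lemma 4 holds and this change is at most $\frac1{32}$. By (12),

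$$\rho_{\rm core}(0)\ge\tfrac7{16},\qquad|\rho_{\rm core}(k)|\le\rho_{\rm core}(0),\quad\forall\,k.\tag{14}$$

Let $\beta$ bound $|[z_i,w_l](k)|$ for all coordinates $i,l$, all $k$ and all $j\notin S$.

**Step 2: the definition of $G$.** Apply Lemma 5 with $\delta\beta\le7/(32N)$. Take $K$ copies of $P$. Let $V$ be the orthogonal matrix which acts as $U$ on their $NK$ core coordinates and as the identity on their ports. Define

$$G=V(I_K\otimes P)V'-I.$$

This filter is strictly causal, has order at most nine, and is of the form $G^{(0)}+G^{(1)}/j$ with rational coefficients. The matrix $I+G(1)$ is symmetric and positive definite. We call the coordinates produced by $U$ *mixed*.

**Step 3: proof of (a).** Suppose that no $M\in\mathcal M_{\min}$ satisfies (2). Apply $V'$ to the process of Lemma 1. The result consists of $K$ inputs for $P$, with values in a Hilbert space $\mathcal H$. Regard them as one input $w=(x,y,s)$ with values in $\mathcal H^K$. It is a nonzero centered process.

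Each port correlation of $w$ is a sum of $K$ admissible sequences. As $U$ is orthogonal, $\rho_{\rm core}$ is the sum of the correlations of the mixed coordinates. All these sequences are therefore admissible, and $[z,w](0)\ge[z,w](1)$. Lemma 4 gives the opposite inequality.

It follows that (9) holds and that each port correlation takes equal values at $0$ and $1$. These correlations are $\epsilon^2[b_ix,a_ix]$, and $x\ne0$ by (9). Lemma 3(a) gives $j\notin S$.

**Step 4: proof of (b).** Let $j\notin S$. Take $K$ mutually orthogonal copies of the process of Step 1 and apply $V$. From now on $w$ denotes the resulting nonzero process, and $z=-(I+G)w$.

We claim that (13) holds for all coordinates. It holds for two ports of one copy, and ports of different copies are uncorrelated. For a mixed coordinate $i$, Lemma 5 gives $[z_i,w_i]=\rho_{\rm core}/N$. By (14), this settles the case $l=i$ and shows that $\gamma_i\ge7/(32N)$. Finally, if $i\ne l$ and at least one of them is mixed, then Lemma 5 gives $|[z_i,w_l](k)|\le\delta\beta\le7/(32N)$. This proves the claim.

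For $M\in\mathcal M_{\max}$, row and column dominance now imply

$$[Mz,w](0)\ge\sum_i2\gamma_i(M_0)_{ii}-\sum_i\sum_{(l,k)\ne(i,0)}|(M_k)_{il}|(\gamma_i+\gamma_l)\ge0.$$

By (3), condition (2) would make the left side negative. So (2) fails.

To construct the potential, define on the closed span of the vectors $w_{l,t}$

$$\Phi(\omega)=\sup_{l,t}\big(|\langle\omega,w_{l,t}\rangle|-\gamma_l\big)_+,\qquad F(v)=\min_\omega\Big\{\Phi(\omega)+\tfrac12\|v-\omega\|^2\Big\}.$$

The function $\Phi$ is even, convex and Lipschitz. By (13), its affine minorant $\langle\cdot,w_{i,t}\rangle-\gamma_i$ touches it at $z_{i,t}$. Hence $w_{i,t}\in\partial\Phi(z_{i,t})$.

The Moreau envelope $F$ is convex with a 1-Lipschitz gradient, and $\nabla F(\omega+g)=g$ whenever $g\in\partial\Phi(\omega)$ [1, Chapters 12 and 16]. It is even, so $\nabla F(0)=0$. With $v=z+w=-Gw$, we obtain $w_{i,t}=\nabla F(v_{i,t})$. This is the required solution of (1). $\square$

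## 5 Consequences for Algorithms

In this section $S$ is recursively enumerable but not decidable.

### 5.1 Multiplier Searches

**Corollary 1.** *There is an $r$ such that the following holds for every class $\mathcal M$ with $\mathcal M_{\min}\subset\mathcal M\subset\mathcal M_{\max}$. The plants considered are strictly causal, $r\times r$, and FIR of order at most nine.*

1. *No algorithm decides, for plants with rational coefficients, whether some $M\in\mathcal M$ satisfies (2).*
2. *No total computable function of the rational coefficients bounds, for the plants which pass, the least order of a FIR multiplier in $\mathcal M$ satisfying (2).*
3. *The real plants which pass do not form a semialgebraic set.*

*Proof.* An algorithm as in the first statement would decide $S$ by Theorem 1.

The existence of a multiplier in $\mathcal M_{\max}$ of a given order satisfying (2) is a first-order sentence over the reals. It is decidable by Tarski's theorem. Applying this decision procedure at the order given by a computable bound would again decide $S$.

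Finally, $S$ and its complement are both infinite. Hence the set of $\lambda$ for which $G^{(0)}+\lambda G^{(1)}$ passes is not a finite union of intervals and points. $\square$

The plants of Theorem 1 all pass the test when the slope bound is reduced. Indeed, by (10) and $P(1)>0$, the multiplier $(h_0+1-\zeta^{-1})I$ works for $\kappa G$ whenever $0\le\kappa<1$ and $h_0>0$ is small enough. The undecidable question is whether the certified range of slopes reaches the prescribed value one.

### 5.2 First-Order Methods

As in [15], but allowing several gradient evaluations per iteration, a *linear first-order method* is a recursion

$$\eta_{t+1}=\mathsf A\eta_t+\mathsf B\,\nabla f(\mathsf C\eta_t)$$

with rational matrices $\mathsf A,\mathsf B,\mathsf C$. The state $\eta_t$ is a tuple of vectors in a real Hilbert space $\mathcal H$, and $\nabla f$ is applied to each component of $\mathsf C\eta_t$. Let $\mathcal F(\mathcal H)$ be the class of 1-strongly convex functions with a 2-Lipschitz gradient. We consider methods which have, for each $f\in\mathcal F(\mathcal H)$, an equilibrium $\eta_*$ at which all query points equal the minimizer.

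**Corollary 2.** *Each of the following properties of such a method is undecidable, even for certain fixed sizes of the matrices.*

1. *For every real Hilbert space $\mathcal H$, every $f\in\mathcal F(\mathcal H)$ and every initial state, all query points converge to the minimizer.*
2. *There are $c$ and $\varrho<1$ such that $\|\eta_t-\eta_*\|\le c\varrho^t\|\eta_0-\eta_*\|$ for every dimension $m$, every $f\in\mathcal F(\mathbf R^m)$ and every initial state.*

*Proof.* With $G$ from Theorem 1, consider

$$g_{t+1}=g_t-\tfrac12\nabla f(g_t),\qquad\chi_t=(G\chi)_t+\nabla f\big(\mathbf 1g_t-(G\chi)_t\big).$$

This is a linear first-order method with state $\eta_t=(g_t,\chi_{t-1},\dots,\chi_{t-9})$. Its equilibrium is $\eta_*=(x_*,0,\dots,0)$, where $x_*$ minimizes $f$.

Let $j\in S$. The function $F(v)=f(x_*+v)-\frac12\|v\|^2$ is a potential, and $\|g_t-x_*\|\le2^{-t}\|g_0-x_*\|$. For $t\ge0$, put

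$$v_t=\mathbf 1(g_t-x_*)-(G\chi)_t,\qquad w_t=\nabla F(v_t),$$

and extend both by zero. Then $\chi_t=w_t+\mathbf 1(g_t-x_*)$ for $t\ge0$. Hence $v=-Gw+d$, where $\|d\|_{\ell_2}$ is at most a constant times $\|\eta_0-\eta_*\|$.

Write $\Sigma_T=\sum_{t\ge T}\|\eta_t-\eta_*\|^2$. Proposition 1, applied from time $T$, gives a constant $c>1$, independent of $f$ and $\mathcal H$, with

$$\Sigma_T\le c\|\eta_T-\eta_*\|^2=c(\Sigma_T-\Sigma_{T+1}).$$

So $\Sigma_T$ decays geometrically, and both properties hold.

Let $j\notin S$. Take $F$ and $w$ from Theorem 1(b), and let $f=F+\frac12\|\cdot\|^2$. Then $g_t=0$, $\chi_t=w_t$ is a run of the method which stays at a constant nonzero distance from $\eta_*=0$. Its query points satisfy $\|v_t\|\ge\|w_t\|$, so the first property fails.

For any $T$, restrict $f$ to the finite dimensional span of the initial state and of the query points and gradients up to time $T$. The first $T$ steps are unchanged. Hence the second property fails as well. $\square$

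## 6 Summary

We have shown that the existence of a discrete-time Zames–Falb multiplier is undecidable for multivariable FIR plants of fixed size and order. Each search of bounded order is a standard convex IQC problem, but no computable rule tells how far the order must be increased. The same construction shows that dimension-independent linear convergence of first-order methods with several gradient evaluations per iteration is undecidable. The single-channel and continuous-time cases are not settled here. Neither is absolute stability with scalar signals, since the oscillation in Theorem 1(b) is infinite dimensional.

## Appendix: Proofs of Proposition 1 and Lemma 5

### Proof of Proposition 1

This is the usual IQC argument [16], and it does not depend on the dimension. First let $v\in\ell_2$ be a solution. Put $z=v-w$ and $\varphi_{i,t}=F(v_{i,t})-F(0)-\frac12\|w_{i,t}\|^2$. The standard inequality

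$$F(\bar v)\ge F(v)+\langle\nabla F(v),\bar v-v\rangle+\tfrac12\|\nabla F(\bar v)-\nabla F(v)\|^2$$

implies

$$\langle z_{i,t},w_{i,t}\rangle\ge0,\qquad\langle z_{i,t}-z_{i,t-k},w_{i,t}\rangle\ge\varphi_{i,t}-\varphi_{i,t-k}.$$

The sequence $\varphi$ is summable, so $\langle Mz,w\rangle_{\ell_2}\ge0$. Since $z=d-(I+G)w$, condition (2) gives $\alpha\|w\|^2\le\|M\|\,\|d\|\,\|w\|$ for some $\alpha>0$. Hence

$$\|v\|\le c\|d\|,\qquad c=1+\|G\|\,\|M\|/\alpha .$$

It remains to show that $v\in\ell_2$. Replace $F$ by $\tau F$ with $0\le\tau\le1$. The proposition holds for $\tau=0$. If it holds for $\tau$, then by causality it also holds for norms over finite intervals $[0,T]$.

A solution for $\bar\tau$ is a solution for $\tau$ with input $d-(\bar\tau-\tau)G\nabla F(v)$. If $c\|G\|\,|\bar\tau-\tau|\le\frac12$, its norm over $[0,T]$ is therefore at most $2c\|d\|$. So it lies in $\ell_2$, and the bound with constant $c$ applies. Finitely many such steps reach $\tau=1$. $\square$

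### Proof of Lemma 5

Let $K\ge\max(N,\delta^{-2})$ be a power of four, and let $H$ be a Hadamard matrix of size $K$. Choose signs $\sigma_{g,c}$ for $g\in\mathbf Z_N$ and $1\le c\le K$. Choose also a map $\pi:\{1,\dots,K\}\to\mathbf Z_N$ which takes each value exactly $K/N$ times.

Index the rows of $U$ by pairs $(g,h)$. In block $c$, row $(g,h)$ has the entry $K^{-1/2}\sigma_{g,c}H_{hc}$ in position $\pi(c)+g$, and zeros elsewhere. Rows with different $g$ have disjoint supports, and rows with the same $g$ are orthonormal. Thus $U$ is rational and orthogonal, and it has the first property.

The entry of $U(I_K\otimes X)U'$ in row $(g,h)$ and column $(\bar g,\bar h)$ is

$$\frac1K\sum_{m\in\mathbf Z_N}X_{m+g,\,m+\bar g}\sum_{c:\,\pi(c)=m}\sigma_{g,c}\,\sigma_{\bar g,c}\,H_{hc}H_{\bar hc}.$$

On the diagonal this equals $\operatorname{tr}(X)/N$. Off the diagonal, it suffices that every inner sum have modulus at most $\delta K/N$.

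Choose $\sigma$ and $\pi$ independently and uniformly at random. If $g\ne\bar g$, the inner sum consists of $K/N$ independent signs. If $g=\bar g$ and $h\ne\bar h$, it is the sum of a sample of size $K/N$, drawn without replacement from equally many signs of each kind.

In both cases, Hoeffding's inequality [9, Theorems 2 and 4] bounds the probability of exceeding $\delta K/N$ in modulus by $2\exp(-\delta^2K/(2N))$. There are at most $N^3K^2$ inner sums. For large $K$, some choice therefore satisfies all the bounds. $\square$
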